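# On Enumerating the Least Primal–Dual Solution of a Convex Parametric Quadratic Program with Polynomial Delay

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns the explicit solution of convex quadratic programs with rational data and a vector parameter in the linear cost and the right-hand side. It is shown that the affine pieces of the lexicographically least primal–dual solution can be listed, each exactly once, with polynomial delay. No nondegeneracy assumption is made and no dimension is fixed. The reason is geometric: although critical regions need not meet facet to facet, those on the far side of a facet meet ridge to ridge. The same holds for parametric complementarity problems with sufficient matrices, where at most $m^2$ evaluations of the least solution per region are enough, $m$ being the number of complementary pairs. If the multipliers are omitted from the output, no output-polynomial algorithm exists unless P = NP. Finally, a quasi-polynomial algorithm decides whether given non-overlapping polyhedra inside a projection cover it.

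## 1 Introduction

In this paper, we ask whether a parametric program can be solved in time proportional to the size of its explicit solution. For the least primal–dual solution of a convex quadratic program, the answer is shown to be yes, whatever the degeneracy.

Explicit solutions are used in model predictive control to move the optimization off-line [2]. They may contain exponentially many regions, so the natural goal is an algorithm that does a polynomial amount of work for each. Jones, Kerrigan and Maciejowski [1] proved that computing the value function of a parametric linear program (PLP) is equivalent to polyhedral projection, with the aim of transferring efficient algorithms between the two. Tiwary [3] showed that projection has no output-polynomial algorithm unless P = NP. This does not settle the task of [1, Sect. 2.1], where ties are broken by secondary costs and the output is a single-valued optimizer.

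Earlier methods for that task fall into four groups. The first subdivides the unexplored parameters recursively [2] and can cut one region into many fragments. The second steps over each facet of each region [4]. Its guarantee rests on regions meeting facet to facet, which holds for a PLP with a parametric right-hand side and a unique optimizer, but fails for strictly convex quadratic programs [5]. Repairs based on further subdivision [5] and on graphical derivatives [6] are available. The third group searches through active sets [7, 8], including some that define no full-dimensional region. The fourth perturbs the data symbolically [9, 10].

The closest result is that of Columbano, Fukuda and Jones [10] for complementarity problems with sufficient matrices. Their algorithm is linear in the size of the output for nondegenerate problems, and degeneracy is resolved by perturbation. A perturbation can, however, turn $d$ regions into exponentially many (Example 5.2).

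To our knowledge, no earlier algorithm for convex parametric quadratic programs has been proved output-polynomial without a nondegeneracy assumption. We obtain one by replacing the facet-to-facet property with a property that always holds (Theorem 2.1). It is related to the observation in [4] that the multipliers just beyond a degenerate facet are selected by a linear program. The algorithm steps once over each facet and once past each ridge of that facet. It never lists all the neighbours of a region.

Section 2 proves the geometric result. Section 3 gives the algorithm and shows why multipliers belong in the output. Section 4 treats arbitrary partitions of a projection. Examples and conclusions follow in Sects. 5 and 6.

### 1.1 Definitions and Notation

The parameter space is $\Theta=\mathbb R^d$ and $\pi_\Theta$ denotes projection onto it. A *ridge* of a polyhedron is a facet of one of its facets. We write $A_\sigma$ for the columns of $A$ indexed by $\sigma$, $\dagger$ for the pseudoinverse, and $t^\pm=\max(\pm t,0)$.

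The indices $1,\dots,2m$ are paired: the partner of $k$ is $\bar k=k\pm m$. A set of indices is *complementary* if it contains no pair $\{k,\bar k\}$. The *least* element of a set of vectors is its lexicographic minimum.

All data are rational and time is measured in the bit model. An algorithm has *polynomial delay* if the time before its first output, between outputs and after its last output is polynomial in the length of the input. Standard bounds for linear algebra and linear programming are taken from [11].

## 2 Regions of the Least Solution

In this section, we study the parametric complementarity problem

$$Ay=q+Q\theta,\qquad y\ge 0,\qquad y_ky_{\bar k}=0\quad(k=1,\dots,m), \tag{1}$$

where $y\in\mathbb R^{2m}$. Its solution set is $S(\theta)$ and its admissible set is the projection

$$D\triangleq\pi_\Theta\{(\theta,y)\mid Ay=q+Q\theta,\ y\ge0\}.$$

We assume throughout Sects. 2 and 3 that:

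**(A1)** There is a $\kappa\ge1$ such that every $h\in\ker A$ satisfies
$$\sum_{k=1}^m(h_kh_{\bar k})^-\le\kappa\sum_{k=1}^m(h_kh_{\bar k})^+ .$$

**(A2)** $S(\theta)$ is nonempty for every $\theta\in D$.

The problem is *monotone* if $\kappa=1$ can be taken. Linear complementarity problems with sufficient matrices satisfy (A1) by Väliaho's theorem that these are the $P_*$-matrices [12], and they satisfy (A2) by [13].

Every convex parametric quadratic program

$$\min_u\ \tfrac12u^THu+(c+C\theta)^Tu\quad\text{s.t.}\quad Gu\le b+B\theta, \tag{2}$$

with $H$ symmetric positive semidefinite and with $m$ constraints, gives a monotone problem. Let $y=(s,\lambda)$ consist of the slacks and multipliers, and eliminate $u$ by Gaussian elimination from

$$Gu+s=b+B\theta,\qquad Hu+G^T\lambda=-c-C\theta. \tag{3}$$

A solution of the homogeneous equations has $s^T\lambda=u^THu\ge0$, which is (A1) with $\kappa=1$. If (3) holds with $y\ge0$, then (2) is feasible and, by weak duality, bounded below. Its minimum is therefore attained, which gives (A2). We recover $u$ as the least-norm solution of (3), an affine function of $(y,\theta)$. Restrictions on $\theta$ are constraints with zero rows of $G$.

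We take $D$ to be nonempty and full-dimensional. This loses no generality, since linear programming tests emptiness and computes the affine hull of $D$, to which the parameter can be restricted.

The set $S(\theta)$ is a finite union of polyhedra in the nonnegative orthant. For $\theta\in D$ it therefore has a least element $y^\star(\theta)$. A *law* is an affine map $y(\cdot)$ that agrees with $y^\star$ on a nonempty open set, and its *region* is $\{\theta\mid y(\theta)\ge0\}$. Our goal is to list the laws.

**Lemma 2.1** *The union of the supports of two elements of $S(\theta)$ is complementary. Moreover, let $y^1\in S(\theta^1)$ and $y^2\in S(\theta^2)$ have the same support, and let $\hat y\in S(\theta^1)$. Then for small $\eta>0$,*
$$y^2+\eta(\hat y-y^1)\in S(\theta^2),$$
*and its support is $\operatorname{supp}y^1\cup\operatorname{supp}\hat y$. In particular, $y^1$ is least if and only if $y^2$ is least.*

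*Proof* If $y,\hat y\in S(\theta)$ and $h=y-\hat y$, then
$$h_kh_{\bar k}=-y_k\hat y_{\bar k}-\hat y_ky_{\bar k}\le0.$$
By (A1) all these products vanish, which proves the first statement.

The displayed vector in the lemma satisfies the equations at $\theta^2$. For small $\eta$ it is positive on the stated complementary set and zero elsewhere. It is lexicographically smaller than $y^2$ whenever $\hat y$ is smaller than $y^1$, and the roles of $y^1$ and $y^2$ can be exchanged. □

For a set $\sigma$ of indices, define the affine subspace
$$L_\sigma\triangleq\{\theta\mid q+Q\theta\in\operatorname{range}A_\sigma\}.$$
Call a parameter *generic* if it lies in no $L_\sigma\ne\Theta$.

**Lemma 2.2** *Let $\theta^0\in D$ be generic and let $\sigma=\operatorname{supp}y^\star(\theta^0)$. Then*
$$y_\sigma(\theta)=A_\sigma^\dagger(q+Q\theta),\qquad y_k(\theta)=0\quad(k\notin\sigma) \tag{4}$$
*is a law, and every law has this form. It solves (1) on its region and equals $y^\star$ on the interior, which contains $\theta^0$. The regions have at most $m$ facets each, have disjoint interiors, and have union $D$.*

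*Proof* The columns of $A_\sigma$ are independent. Otherwise $y^\star(\theta^0)$ could be moved in both directions along a kernel vector supported in $\sigma$, and one direction would decrease it. Genericity gives $L_\sigma=\Theta$, so (4) satisfies the equations of (1) identically. It is thus a solution wherever it is nonnegative.

The set where $y_\sigma(\theta)>0$ is open and contains $\theta^0$, so it is the interior of $\{\theta\mid y(\theta)\ge0\}$. On this set $y=y^\star$ by Lemma 2.1. Since $\sigma$ is complementary, $|\sigma|\le m$.

Generic points are dense in $D$. Hence every law has the form (4), and the finitely many closed regions cover $D$. Two laws whose regions share an interior point agree on an open set and are equal. □

### 2.1 Degeneracy

Let $F$ be a facet of a region $R$, and let $\Pi=\operatorname{aff}F$. A *neighbour across $F$* is a region $R'\ne R$ with $\dim(R'\cap F)=d-1$. As interiors are disjoint, $R'$ lies on the other side of $\Pi$, and $R'\cap\Pi$ is a facet of $R'$.

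There may be many neighbours across $F$, and $y^\star$ may jump across $\Pi$. The next theorem shows that the neighbours nevertheless agree with one another.

**Theorem 2.1** (Ridge-to-ridge property) *Assume (A1) and (A2). Let $R',R''$ be distinct neighbours across $F$, with laws $y',y''$ and facets $F',F''\subseteq\Pi$. Then*
$$y'=y''\quad\text{on}\quad F'\cap F''\cap\operatorname{relint}F.$$
*If $d\ge2$ and this set has dimension $d-2$, then $F'\cap F''$ is a ridge of both $R'$ and $R''$.*

*Proof* We first describe the two laws near $\Pi$. We then show that a difference between them would contradict the minimality of one.

The law of $R$ has constant support on $\operatorname{relint}F$. By Lemma 2.1, the union $\tau$ of the supports of all elements of $S(\theta)$ is complementary and is the same for every $\theta\in\operatorname{relint}F$. Since $F'$ and $F''$ each meet $F$ in dimension $d-1$, the coordinates of $y'$ and $y''$ outside $\tau$ vanish on all of $\Pi$.

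Let $\nu$ be a normal of $\Pi$ pointing out of $R$, and let $v',v''$ be the derivatives of $y',y''$ along $\nu$. Both laws are nonnegative on their regions, so
$$v'_k\ge0,\qquad v''_k\ge0\qquad(k\notin\tau). \tag{5}$$
Furthermore, $Av'=Av''=Q\nu$.

Fix $\theta^0\in F'\cap F''\cap\operatorname{relint}F$ and put $g=y''(\theta^0)-y'(\theta^0)$. Then $g\in\ker A$ and $\operatorname{supp}g\subseteq\tau$. For $k\in\operatorname{supp}g$ we have $\bar k\notin\tau$, and we define
$$\gamma_k\triangleq g_k\,(v''_{\bar k}-v'_{\bar k}).$$

If $g_k>0$, then $y''_k(\theta^0)>0$. Hence $y''_{\bar k}$ vanishes identically and $\gamma_k=-g_kv'_{\bar k}\le0$ by (5). If $g_k<0$, then in the same way $y'_{\bar k}$ vanishes identically and $\gamma_k=g_kv''_{\bar k}\le0$.

Now apply (A1) to the kernel vector
$$h=g+\varepsilon(v''-v'),\qquad\varepsilon\downarrow0.$$
A pair containing an index $k\in\operatorname{supp}g$ has product $h_kh_{\bar k}=\varepsilon\gamma_k+O(\varepsilon^2)$. Every other pair has product $O(\varepsilon^2)$. The right side of (A1) is therefore $O(\varepsilon^2)$, which forces every $\gamma_k$ to be zero. In particular, $g_k>0$ implies $v'_{\bar k}=0$. Since $y'_{\bar k}$ also vanishes on $\Pi$,
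$$g_k>0\quad\Longrightarrow\quad y'_{\bar k}\equiv0. \tag{6}$$

Suppose that $g\ne0$. After exchanging $R'$ and $R''$ if necessary, its first nonzero entry is negative. Take $\theta\in\operatorname{int}R'$ and consider $y'(\theta)+\eta g$ for small $\eta>0$.

This vector satisfies the equations of (1). It is nonnegative, because $g_k<0$ implies $y'_k(\theta^0)>0$ and hence $y'_k(\theta)>0$. Its support is complementary by (6) and the inclusion $\operatorname{supp}g\subseteq\tau$. It is thus a solution smaller than $y'(\theta)=y^\star(\theta)$, a contradiction. Hence $g=0$.

For the last statement, let $L$ be the affine hull of $F'\cap F''\cap\operatorname{relint}F$. The facets $F'$ and $F''$ have disjoint relative interiors, so a hyperplane of $\Pi$ separates them. It contains their intersection and therefore equals $L$. Since $y'=y''$ on $L$,
$$F'\cap L=\{\theta\in L\mid y'(\theta)\ge0\}=\{\theta\in L\mid y''(\theta)\ge0\}=F''\cap L.$$
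This set is a facet of both $F'$ and $F''$, and equals $F'\cap F''$. □

## 3 Solving Parametric Programs via Facets and Ridges

In this section, we turn Theorem 2.1 into an algorithm. We begin by making precise what it means to take a small step.

A *probe* is a point $p$ together with an ordered basis $e_1,\dots,e_d$ of $\Theta$. A region *contains* the probe if its interior contains
$$\theta(\varepsilon)=p+\varepsilon e_1+\varepsilon^2e_2+\dots+\varepsilon^de_d$$
for all small $\varepsilon>0$. Only the parameter is perturbed, so the regions do not change.

**Lemma 3.1** *At most one region contains a given probe, and exactly one does if $p\in\operatorname{int}D$. This region can be found, or shown not to exist, with polynomial work and at most one evaluation of $y^\star$, at a point of polynomial encoding length. For monotone problems the evaluation takes polynomial time.*

*Proof* Consider the nonzero coordinates of all laws, together with one nonzero affine function vanishing on each $L_\sigma\ne\Theta$. By Cramer's rule these functions can be taken to have polynomial encoding length. Along $\theta(\varepsilon)$ each becomes a nonzero polynomial in $\varepsilon$, with coefficients of polynomial length. We can therefore compute $\varepsilon_0>0$ of polynomial length such that none vanishes on $(0,\varepsilon_0]$.

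By Lemma 2.2, a region contains the probe exactly when $\theta(\varepsilon_0)\in D$, which is tested by a linear program. Its law is then obtained from $\operatorname{supp}y^\star(\theta(\varepsilon_0))$ by (4). If $p\in\operatorname{int}D$, the same argument with a smaller $\varepsilon_0$ proves existence.

For a monotone problem, the function $\sum_{k\le m}y_ky_{\bar k}$ is convex on the affine space $\{y\mid Ay=q+Q\theta\}$. For $\theta\in D$, its minimizers subject to $y\ge0$ form $S(\theta)$. In coordinates $\xi$ on that space, write it as $\xi^TK\xi+f^T\xi$ plus a constant, with $K$ symmetric positive semidefinite. A minimizer $\bar\xi$ can be computed in polynomial time [14]. All minimizers are given by feasibility together with $K\xi=K\bar\xi$ and $f^T\xi=f^T\bar\xi$. The least one is found by $2m$ linear programs. □

Two kinds of probe are attached to a region $R$.

- **Crossing probe.** For each facet $F$, take $p\in\operatorname{relint}F$, take $e_1,\dots,e_{d-1}$ parallel to $F$, and let $e_d$ point out of $R$.
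- **Sliding probe.** For each facet $F$ and each ridge $E\subset F$, take $p\in\operatorname{relint}E$ and $e_1,\dots,e_{d-2}$ parallel to $E$. Let $e_{d-1}$ be parallel to $F$ and point out of $F$. Let $e_d$ point to the side of $\operatorname{aff}F$ that contains $R$.

Sliding probes are omitted if $d<2$. There are at most $m+m(m-1)=m^2$ probes per region. They are computed from (4) by linear programming, so their encoding lengths are bounded by a polynomial in the input.

**Algorithm 3.1** Find a first region using a probe at an interior point of $D$, and place it in a queue. While the queue is nonempty, remove a region, output its law and resolve its probes. Add to the queue every resulting region that has not been seen before.

**Theorem 3.1** *Assume (A1) and (A2). Algorithm 3.1 outputs every law of $y^\star$ exactly once. For each law it uses polynomial work and at most $m^2$ evaluations of $y^\star$, after one initial evaluation. It also yields an irredundant description of $D$.*

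*For monotone problems, and in particular for every convex program (2), it has polynomial delay. Its total time is the number of laws times a polynomial in the input length.*

*Proof* We use the following fact twice. Suppose that a convex polyhedron of dimension $k$ is the union of finitely many $k$-dimensional polyhedra with disjoint relative interiors. Then any two are linked by a sequence in which consecutive members meet in dimension $k-1$, within the relative interior of the whole. To see this, join them by a segment in that relative interior which avoids all pairwise intersections of dimension at most $k-2$.

Applying the fact to $D$, it is enough to prove that if $R$ is found, then so is every neighbour across each facet $F$ of $R$. Suppose that such a neighbour exists. Then $D$ has points on both sides of $\Pi=\operatorname{aff}F$, and convexity gives $\operatorname{relint}F\subset\operatorname{int}D$.

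The crossing probe of $F$ therefore lies in a region $R'\ne R$. At the point $p+\sum_{i<d}\varepsilon^ie_i\in\operatorname{relint}F$, for small $\varepsilon$, each coordinate of the law of $R'$ is positive unless it vanishes on all of $\Pi$. Thus $R'$ is a neighbour across $F$, and at least one neighbour is found.

This argument applies to every $p\in\operatorname{relint}F$, so the neighbours cover $F$. Their intersections with $F$ have disjoint relative interiors. For $d=1$ there is only one neighbour. For $d\ge2$, apply the fact to $F$. It remains to show that $R''$ is found whenever $R'$ is found and
$$\dim(F'\cap F''\cap\operatorname{relint}F)=d-2.$$

By Theorem 2.1, $E=F'\cap F''$ is an entire ridge of both regions. Consider the sliding probe of $R'$ at $(F',E)$, and a nonzero coordinate $\varphi$ of the law of $R''$. There are three cases.

- If $\varphi$ does not vanish identically on $E$, then $\varphi(p)>0$.
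- If it vanishes on $E$ but not on $\Pi$, then it increases along $e_{d-1}$, which points into $F''$.
- If it vanishes on $\Pi$, then it increases along $e_d$, because $R'$ and $R''$ lie on the same side of $\Pi$.

In each case $\varphi(\theta(\varepsilon))>0$ for small $\varepsilon$. Hence $R''$ contains the probe and is found.

A crossing probe lies in no region exactly when its facet is in the boundary of $D$. Every facet of $D$ contains such a facet of a region. The corresponding inequalities, with duplicates removed, describe $D$ irredundantly.

Finally, a law is identified by its support, a string of $2m$ bits. Regions already seen are therefore recognized in polynomial time using a search tree. The remaining bounds follow from Lemma 3.1. □

In a controller, only $u$ is needed. The following corollary bounds the time in terms of the primal optimizer alone.

**Corollary 3.1** *Let $u^\star$ be the optimizer of (2) recovered from $y^\star$, and let $n_u$ be the number of distinct affine maps that it takes on the regions.*

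*(a) If $H=0$ and $C=0$, there are exactly $n_u$ regions.*

*(b) Suppose that, for almost every $\theta\in D$, the number of active rows of $G$ at $u^\star(\theta)$ exceeds their rank by at most $r$. Then there are at most $m^rn_u$ regions.*

*In particular, the affine pieces of $u^\star$ are listed with polynomial delay in case (a), and in case (b) with $r=0$.*

*Proof* An affine piece of $u^\star$ determines the slack map, and hence the active set $I$ in the interior of any region on which it occurs.

In case (a), the optimal multipliers there are the vectors $\lambda\ge0$ supported in $I$ with $G^T\lambda=-c$. Their least element depends only on $I$.

In case (b), the rows of $G$ on the support of the least multiplier are independent, by the first step in the proof of Lemma 2.2. Extend them to a basis of the rows indexed by $I$. This basis determines the multiplier map through (3), and there are at most $m^r$ such bases. □

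*Remark 3.1* Case (b) places no condition on the boundaries between regions, which is where the facet-to-facet property breaks down.

The multipliers cannot be left out of the output in general.

**Proposition 3.1** *Unless P = NP, no algorithm lists the distinct affine pieces of the primal optimizer of (2) in time polynomial in the input length and their number. This holds even for $H=I$ and a fixed feasible set for $u$, with $\theta$ restricted to a polytope.*

*Proof* It is coNP-complete to decide whether a polytope $X$ given by inequalities is contained in $\operatorname{conv}\{v_1,\dots,v_\ell\}$ [15]. For $\theta\in X$, consider
$$\min_u\ \tfrac12\|u-(\theta,1)\|^2\quad\text{s.t.}\quad (v_i,1)^Tu\le0\quad(i=1,\dots,\ell).$$
The optimizer is zero exactly when $(\theta,1)$ is a nonnegative combination of the vectors $(v_i,1)$, that is, when $\theta\in\operatorname{conv}\{v_i\}$. Containment therefore holds exactly when the zero map is the only piece. Running the supposed algorithm for the time allowed for one piece would decide this. □

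## 4 Certifying a Projection via an Arbitrary Partition

Regions produced by another selection rule need not have the ridge-to-ridge property. In this section, we show that a list of non-overlapping regions can still be checked for gaps in quasi-polynomial time.

The proof combines branching on a frequent constraint, as in Fredman and Khachiyan [16], with jumps across hyperplanes, as in Varchenko and Gelfand [17]. For the Boolean analogue, partitions of a cube into subcubes, see [18].

**Theorem 4.1** *Let $P_1,\dots,P_n$ be rational polyhedra, each given by at most $m\ge2$ inequalities, and let $c_0,\dots,c_n$ be integers. Whether*
$$f=c_0+\sum_{i=1}^nc_i\mathbf 1_{P_i}$$
*vanishes almost everywhere on a given rational polyhedron $K$ can be decided in time $n^{O(\log m)}$ times a polynomial in the input length.*

*Proof* We describe a recursive procedure. Replace $K$ by its relative interior, and take measures and hyperplanes within $\operatorname{aff}K$.

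At the start, and whenever $K$ changes, simplify the terms as follows. An inequality whose boundary does not divide $K$ either holds throughout $K$ or fails throughout $K$. Delete the inequality in the first case and its term in the second. Delete repeated inequalities within a term, and delete terms that contain both sides of one hyperplane. Absorb terms without inequalities into $c_0$.

Let $n$ be the number of terms after the initial simplification. If $n=0$, test whether $c_0=0$.

While some hyperplane occurs in more than $n/2$ terms, more than $n/4$ terms vanish on one of its open sides. Make a recursive call on that part of $K$, with fewer than $3n/4$ terms, and replace $K$ by the other open part. Each pass removes more than $n/2$ of the at most $nm$ inequalities. There are therefore fewer than $2m$ passes.

Now each remaining hyperplane $\Pi$ occurs in $n_\Pi\le n/2$ terms, and $\sum_\Pi n_\Pi\le nm$. The function $f$ is constant on each open cell cut out of $K$ by these hyperplanes, and the cells are connected through common facets. Thus $f$ vanishes almost everywhere exactly when it vanishes on one cell and its jump across every $\Pi$ vanishes almost everywhere on $K\cap\Pi$.

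The first condition is tested at one point. The jump across $\Pi$ is a signed sum of the functions $c_i\mathbf 1_{P_i\cap\Pi}$, over the $n_\Pi$ terms in which $\Pi$ occurs. It is tested recursively.

Let $T(n)$ be the largest number of calls having at least one term, starting from at most $n$ terms. We show that $T(n)\le n^a$ for $a=\lceil\log_{4/3}(8m)\rceil$. This is clear for $n\le1$. For $n\ge2$, induction gives
$$T(n)\le1+2m(3n/4)^a+nm\,(n/2)^{a-1}\le1+n^a/2\le n^a .$$
Every set $K$ is defined by input inequalities, possibly reversed, made strict or made equalities. Each call therefore requires only polynomial work. □

**Corollary 4.1** *Let $P$ be a rational polyhedron given by inequalities. Let $R_1,\dots,R_n\subseteq\pi_\Theta P$ be full-dimensional rational polyhedra with disjoint interiors, each given by at most $m\ge2$ inequalities. In time $n^{O(\log m)}$ times a polynomial, one can decide whether they cover $\pi_\Theta P$ and, if so, describe this projection by inequalities.*

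*Proof* Use linear programming to select the inequalities of the $R_i$ that are valid for $\pi_\Theta P$, and let $K$ be the polyhedron they define. Then
$$\bigcup_iR_i\subseteq\pi_\Theta P\subseteq K.$$
If the regions cover the projection, each of its facets contains a facet of some region, so $K=\pi_\Theta P$. They therefore cover the projection exactly when they cover $K$. As their union is closed and their interiors are disjoint, this holds exactly when $1-\sum_i\mathbf 1_{R_i}$ vanishes almost everywhere on $K$. □

## 5 Examples

**Example 5.1** For $\theta\in[-1,1]^2$, consider the strictly convex program
$$\min_u\ \tfrac12\|u-(1+\theta_1,\,1-\theta_1)\|^2\quad\text{s.t.}\quad u_1\le0,\quad u_2\le0,\quad u_1+u_2\le-\theta_2 .$$
Substitution into (3) verifies the following four regions.

| Region | $u^\star$ | $\lambda^\star$ |
|---|---|---|
| $R_1$: $\theta_2\le0$ | $(0,0)$ | $(1+\theta_1,\ 1-\theta_1,\ 0)$ |
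| $R_2$: $0\le\theta_2\le2\theta_1$ | $(0,-\theta_2)$ | $(2\theta_1-\theta_2,\ 0,\ 1-\theta_1+\theta_2)$ |
| $R_3$: $0\le\theta_2\le-2\theta_1$ | $(-\theta_2,0)$ | $(0,\ -2\theta_1-\theta_2,\ 1+\theta_1+\theta_2)$ |
| $R_4$: $\theta_2\ge2\lvert\theta_1\rvert$ | $(\theta_1-\theta_2/2,\ -\theta_1-\theta_2/2)$ | $(0,\ 0,\ 1+\theta_2/2)$ |

The upper facet of $R_1$ has two neighbours, $R_2$ and $R_3$, so the facet-to-facet property fails. At the origin, the law of $R_1$ gives $\lambda=(1,1,0)$. Those of $R_2$ and $R_3$ both give $(0,0,1)$, as Theorem 2.1 requires. The crossing probe finds one of these two regions, and a sliding probe finds the other.

**Example 5.2** Consider the PLP
$$\min_u\ \sum_{j=1}^du_j\quad\text{s.t.}\quad u_j\ge\theta_i+\epsilon_{ij}\quad(1\le i,j\le d).$$
For $\epsilon=0$, the optimizer is $u_j=\max_i\theta_i$. By Corollary 3.1, Algorithm 3.1 visits exactly $d$ regions.

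Now suppose that no nontrivial combination of the $\epsilon_{ij}$ with coefficients in $\{0,\pm1\}$ vanishes, as is the case for a lexicographic perturbation. Take any nonnegative integer vector $k$ with $\sum_ik_i=d$. The transportation problem
$$\max\ \sum_{i,j}\epsilon_{ij}x_{ij}\quad\text{s.t.}\quad\sum_ix_{ij}=1,\quad\sum_jx_{ij}=k_i,\quad x\ge0$$
has 0/1 vertices, and hence a unique optimizer. Strict complementarity gives $(u,\theta)$ with $u_j-\theta_i\ge\epsilon_{ij}$, where equality holds exactly when $x_{ij}=1$.

Near this $\theta$, the value function of the perturbed PLP is affine with gradient $k$. The perturbed problem therefore has at least $\binom{2d-1}{d}\ge2^{d-1}$ regions, however small the perturbation. Enumerating the regions of a perturbed problem cannot give the bound of Theorem 3.1.

## 6 Conclusions

The least primal–dual solution of a convex parametric quadratic program can be computed with polynomial work per affine piece, together with the projection that forms its admissible set. Degeneracy requires only that the search inspect ridges as well as facets.

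The bound concerns this particular selection, and another selection may have fewer pieces. For sufficient problems that are not monotone, we bound the number of evaluations of the least solution but not the cost of an evaluation. For arbitrary non-overlapping regions we obtain only quasi-polynomial time, and we do not know whether polynomial time is possible.
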